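# A Sharp Trade-off Between Gain Growth and Settling Time for Drift-Free Consensus of Disturbed Lagrangian Systems Under Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous algorithms can bring disturbed Lagrangian systems to exact consensus by using a gain of order $1/\mu(t)$, where $\mu$ is the width of a shrinking boundary layer. Mei's algorithms take $\mu$ integrable. We study how far this can be relaxed. For his switching-graph algorithm without relative velocities, a common monotone nonintegrable width gives a worst-case drift of exact order $(\int_0^t\mu)^{2/3}$. We then consider all causal controllers that exchange no messages, leave rest at the origin undisturbed, and meet two specifications. They settle on a resting neighbor to accuracy $\varepsilon$ in time $O(R(\varepsilon))$, uniformly in the starting time, and their incremental gain is $O(1/\mu)$ over horizons long compared with $R(\mu)$. Under regularity assumptions on $\mu$ and $R$, with $R$ at least logarithmic, such controllers can keep the positions bounded for all bounded disturbances and all uniformly jointly connected directed graphs if and only if $\int_0^\infty\mu/R(\mu)\,dt<\infty$. For exponential settling, exactly one logarithm can thus be saved in the integrability condition. The lower bound uses three point masses and arbitrarily small vanishing disturbances. The matching algorithm is fully distributed, uses memory but no model or relative velocities, and makes the positions converge. On a fixed graph with a spanning tree, the gain may diverge arbitrarily slowly even with exponential settling.

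## I. Introduction

Networks of manipulators, vehicles and rigid bodies are often required to agree on a configuration without a leader. For such mechanical agents, agreement is only part of the task. The group should also stay in a bounded region and stop somewhere. Since no agent holds a reference, disturbances may move the point of agreement while the disagreement tends to zero.

Leaderless consensus of Lagrangian systems is treated for undirected graphs in [2] and for fixed directed graphs in [3], [4]. An integral term makes the final position explicit in [5]. Switching directed graphs are handled in [6], [7], in [8] for double integrators, and in [9] for other uncertain agents. Mei [1] covers fixed and switching directed graphs with parametric uncertainties and disturbances of unknown bound. He rejects the disturbances with the term $-\hat d_iw_i/(\|w_i\|+\mu_i(t))$, an adaptive version of the boundary-layer controller of [10], and assumes that $\mu_i$ is integrable. The slope of this term at the origin is $\hat d_i/\mu_i$. For a monotone width and a positive estimate $\hat d_i$, the gain therefore grows faster than linearly in time. Under switching graphs, integrability is what gives bounded positions in [1].

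For single integrators, vanishing errors preserve agreement, and the extreme states move outward by at most the integral of the errors [11]. The lazy rule of [12] prevents drift on undirected graphs when an error bound is known, and yields approximate agreement. Shrinking thresholds are used in [13], and time-varying gains against stochastic noise are studied in [14]. In [15], Lagrangian networks are deliberately designed so that external torques can move the point of agreement. To our knowledge, no earlier work determines how fast the gain of a general continuous controller must grow to prevent drift.

We answer this question in terms of the settling time $R(\varepsilon)$ of an agent whose neighbors are at rest. With the definitions of Section II-C, the results are as follows.

1. For the switching-graph algorithm of [1] without relative velocities, and a common monotone width, integrability is necessary for bounded positions. Without it, the worst-case drift has exact order $(\int_0^t\mu)^{2/3}$ (Theorem 3.1).
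2. Let $\mu$ and $R$ be regular, with $\int\mu/R(\mu)=\infty$. Then three point masses can be driven arbitrarily far under any message-free controllers that preserve rest at the origin, settle in time $O(R)$, and have gain $O(1/\mu)$ over horizons long compared with $R(\mu)$ (Theorem 3.2).
3. For regular $R$ that is at least logarithmic, this threshold is attained for general Lagrangian agents on uniformly jointly connected graphs (Theorem 4.4 and Corollary 4.5). The gain may diverge arbitrarily slowly if no settling time is prescribed, or if the graph is fixed and has a spanning tree (Corollary 4.6 and Theorem 4.3).

*Notations:* $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $x^+=\max\{x,0\}$. Extrema and positive parts of vectors are taken componentwise. Differential relations hold almost everywhere. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and a constant $B\ge1$ with $|\dot\chi|,|\ddot\chi|\le B$.

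## II. Background

### A. Euler-Lagrange System

The agents obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=\tau_i,\qquad i=1,\dots,n,\tag{1}$$

where $q_i\in\mathbb R^p$ and $\tau_i$ is the control torque. The matrix $M_i$ is continuously differentiable, and $C_i,g_i$ are locally Lipschitz. The disturbances are measurable, with $\|d_i\|\le d_{\max}$ for an unknown $d_{\max}$. We make the assumptions of [1].

- **(A1)** $M_i$ is symmetric, $k_{\underline m}I\le M_i\le k_{\overline m}I$, $\|C_i(x,y)\|\le k_C\|y\|$, and $\|g_i\|\le k_g$, with positive constants.
- **(A2)** $\dot M_i-2C_i$ is skew symmetric.
- **(A3)** $M_ix+C_iy+g_i=Y_i(q_i,\dot q_i,x,y)\Theta_i$, with $Y_i$ known and $\Theta_i$ constant.

Only Section III-A uses (A3). A *unit mass* is the scalar agent $\ddot q_i+d_i=\tau_i$.

### B. Graph Theory

Agent $j\ne i$ is a neighbor of agent $i$, and $(j,i)$ is an edge, when $a_{ij}(t)>0$. The weights are piecewise continuous with values in $\{0\}\cup[\underline a,\bar a]$, where $\underline a>0$. The edge set is constant on consecutive intervals of length at least a dwell time $t_D>0$. A graph contains a directed spanning tree if some node has directed paths to all others. A switching graph is *uniformly jointly connected* if, for some $T$, its union over every interval of length $T$ contains such a tree. The Laplacian is defined by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$.

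**Lemma 2.1** ([16]). *If a fixed graph contains a directed spanning tree, then zero is a simple eigenvalue of $\mathcal L$, and the other eigenvalues have positive real parts. Moreover, $\xi^T\mathcal L=0$ for a vector $\xi\ge0$ whose entries sum to one.*

On such a graph, $\dot x=-\mathcal Lx+o(1)$ therefore implies $x_i-x_j\to0$.

### C. Gain and Settling Time

A *width* is a nonincreasing $C^1$ function $\mu:[0,\infty)\to(0,1]$ such that $\mu\to0$ and $\dot\mu/\mu$ is bounded. The functions $e^{-t}$ and $(1+t)^{-2}$ suggested in [1] are widths.

A *settling function* is a nonincreasing function $R:(0,\infty)\to[1,\infty)$. It is *doubling* if $R(\varepsilon/2)\le\kappa R(\varepsilon)$ for a constant $\kappa$. It is *at least logarithmic* if it dominates a positive multiple of

$$R_{\exp}(\varepsilon)=\ln(e+1/\varepsilon),$$

which describes exponential settling. Put

$$J(\mu,R)=\int_0^\infty\frac{\mu(t)}{R(\mu(t))}\,dt.\tag{2}$$

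The pair $(\mu,R)$ is *regular* if $R$ is doubling and $R(\mu)\dot\mu/\mu$ has a limit in $[-\infty,0]$ as $t\to\infty$.

The *record* of agent $i$ lists, at each time, $q_i$, $\dot q_i$, the weights $a_{ij}$, and $q_j,\dot q_j$ for the current neighbors. A *controller* is any causal map from records to measurable, locally bounded torques. It may be nonlinear, time-varying and infinite-dimensional. It may also depend on the model, on $n$, and on the agents' identities. As in [1], internal states are not communicated. A controller is *quiet* if its torque is zero as long as all recorded positions and velocities are zero.

A *run* of agent $i$ is a record and a disturbance that satisfy (1) under its controller. Here the neighbors' motions are free inputs. For $A\ge1$, it is an *$A$-run* if $q_i(0)$, $\dot q_i(0)$, $d_i$, and all recorded neighbor positions and velocities have maximum norm at most $A$.

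**Definition 2.2.** A controller has *gain $O(1/\mu)$ over the horizon $h(t)\in(0,\infty]$* if for each $A$ there is a constant $\Gamma_A$ with the following property. Take a time $t$, the record of an $A$-run, and a second record with the same weights. If they coincide on $[0,(t-h(t))^+]$ and differ by at most $\eta\le1$ on $[0,t]$, then their torques at time $t$ differ by at most $\Gamma_A\eta/\mu(t)$.

A shorter horizon makes this requirement weaker. In particular, an integrator is charged only for what it accumulates within the horizon.

**Definition 2.3.** A controller has *settling time $O(R)$* on an agent with $g_i=0$ if for each $A$ there is a constant $P_A$ with the following property. Take an $A$-run on any interval $[0,t_0]$. Suppose that from $t_0$ on the agent always has a neighbor, and all its neighbors rest at one point $c$ with $|c|\le A$. Then the run extends to $[0,\infty)$ with $d_i=0$ after $t_0$, and for every $\varepsilon\in(0,1]$,

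$$|q_i(t)-c|,\ |\dot q_i(t)|,\ |\tau_i(t)|\le\varepsilon\qquad\text{for }t\ge t_0+P_AR(\varepsilon).$$

Settling times always refer to agents without gravity. The convergence results below allow unknown gravity.

## III. Lower Bounds Under Switching Directed Graphs

### A. Model Reference Adaptive Algorithm

We first recall the algorithm of [1, Section IV-B], with a common width. Its reference model is

$$\ddot z_i=-\sum_ja_{ij}(q_i-q_j)-\Big(\frac{\sum_ja_{ij}}{k_i}+k_i\Big)\dot q_i.\tag{3}$$

With $e_i=q_i-z_i$, $w_i=\dot e_i+e_i$ and $Y_i=Y_i(q_i,\dot q_i,\ddot z_i-\dot e_i,\dot z_i-e_i)$, the control law is

$$\tau_i=-K_iw_i+Y_i\widehat\Theta_i-\frac{\hat d_iw_i}{\|w_i\|+\mu},\qquad
\dot{\widehat\Theta}_i=-\Lambda_iY_i^Tw_i,\qquad
\dot{\hat d}_i=\frac{\delta_i\|w_i\|^2}{\|w_i\|+\mu}.\tag{4}$$

Here $k_i,\delta_i>0$, the matrices $K_i,\Lambda_i$ are symmetric positive definite, and $\hat d_i(0)\ge0$.

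**Theorem 3.1.** *Let $\mu$ be a width, put $\sigma(t)=1+\int_0^t\mu$, and use (3)–(4) with any such gains.*

*(i) For every switching graph and all bounded disturbances, $|q_i(t)|=O(\sigma(t)^{2/3})$.*

*(ii) Suppose that $\sigma(t)\to\infty$. Let two unit masses start with $q_i=\dot q_i=z_i=\dot z_i=0$. Let the only nonzero weight be $a_{12}=1$ on $[2l,2l+1)$ and $a_{21}=1$ on $[2l+1,2l+2)$, for $l=0,1,\dots$. For every $d_0>0$ there are disturbances with $|d_i|\le d_0$ such that $\liminf_{t\to\infty}q_i(t)/\sigma(t)^{2/3}>0$ for both agents.*

*Proof:* (i) We use the Lyapunov function of [1] with a free constant in place of the disturbance bound. Let $L=d_{\max}+1$, $\bar d\ge2L$, $\widetilde\Theta_i=\Theta_i-\widehat\Theta_i$, and

$$V_i=\tfrac12w_i^TM_iw_i+\tfrac12\widetilde\Theta_i^T\Lambda_i^{-1}\widetilde\Theta_i+\frac{(\hat d_i-\bar d)^2}{2\delta_i}.$$

By (A2) and (A3),

$$\dot V_i+\|w_i\|\le L\|w_i\|-\frac{\bar d\|w_i\|^2}{\|w_i\|+\mu}\le\frac{L^2\mu}{2\bar d}.$$

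Indeed, the middle expression is nonpositive if $\|w_i\|\ge\mu$, and is at most $L\|w_i\|-\bar d\|w_i\|^2/(2\mu)$ otherwise. For a given final time $t$, choose $\bar d=2L\sigma(t)^{1/3}$ and integrate. This gives $\int_0^t\|w_i\|=O(\sigma(t)^{2/3})$. Since $\dot e_i=-e_i+w_i$, the same bound holds for $|e_i(t)|$ and $\int_0^t(|e_i|+|\dot e_i|)$.

As in [8] and [1], put $\zeta_i=z_i+\dot z_i/k_i$. With $e$ the stack of the $e_i$,

$$\dot z_i=k_i(\zeta_i-z_i),\qquad\dot\zeta_i=\frac1{k_i}\sum_ja_{ij}(z_j-\zeta_i)+O(|e|+|\dot e|).$$

The unforced system does not increase the maximum norm. Hence $z_i$ and $q_i$ are $O(\sigma^{2/3})$. These estimates also exclude finite escape.

(ii) We prescribe the motion and then compute the disturbances that produce it. On $[0,2]$, take $q_1=\chi+\psi$ and $q_2=\chi+\phi$, where $\phi$ and $\psi$ are smooth and supported in $(0,1)$ and $(1,2)$, respectively. By (3), their contributions to $\dot z_1(2),\dot z_2(2),z_1(2),z_2(2)$ are

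$$\int\phi,\qquad\int\psi,\qquad\int(2-t)\phi-k_1\int\psi,\qquad\int(2-t)\psi-k_2\int\phi.$$

These four numbers can be assigned arbitrarily. Choose them so that $z_i(2)=1$ and $\dot z_i(2)=0$. The maneuver takes all $q_i,z_i$ from rest at $0$ to rest at $1$.

Equation (3) is linear and translation invariant. We may therefore repeat the maneuver on each interval $[2l,2l+2]$ with amplitude

$$\varepsilon_l=\theta\mu_l\sigma_l^{-1/3},\qquad\text{where }\mu_l=\mu(2l+2),\quad\sigma_l=1+\sum_{j\le l}\mu_j,\quad\theta\in(0,1].$$

The constants below are independent of $l$ and $\theta$. On this interval, $w_i$, $Y_i=\ddot z_i-\dot e_i$ and $\ddot q_i$ are $O(\varepsilon_l)$. Moreover,

$$\sum_{j\le l}\varepsilon_j^2\le\sum_{j\le l}\frac{\varepsilon_j^2}{\mu_j}\le\sum_{j\le l}\mu_j\sigma_j^{-2/3}\le3\sigma_l^{1/3}.$$

By (4), both $\widehat\Theta_i$ and $\hat d_i$ are then $O(\sigma_l^{1/3})$. The required disturbance is

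$$d_i=\tau_i-\ddot q_i=O(\sigma_l^{1/3}\varepsilon_l/\mu_l)=O(\theta),$$

so $|d_i|\le d_0$ for small $\theta$. Finally, on $[2l,2l+2]$ we have $\sigma(t)\le3\sigma_l$ and

$$q_i(t)=\sum_{j\le l}\varepsilon_j+O(1)\ge\theta(\sigma_l-1)\sigma_l^{-1/3}-O(1).\qquad\blacksquare$$

### B. General Algorithms

We next give an obstruction that does not depend on the form of the controller. Small disturbances hold two agents slightly ahead of where they would otherwise be. The third agent is released and settles on them. The roles then rotate, so that each agent in turn accepts the displaced position.

**Theorem 3.2.** *Let $(\mu,R)$ be regular, with $J(\mu,R)=\infty$. Let three unit masses have quiet controllers with settling time $O(R)$ and gain $O(1/\mu)$ over a horizon $h$ satisfying*

$$h(t)/R(\mu(t))\to\infty.\tag{5}$$

*For all $d_0,t_D>0$, there exist*

- *a switching graph with unit weights and dwell time $t_D$ that contains a directed spanning tree at every instant, and*
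- *disturbances with $|d_i|\le d_0$ and $d_i(t)\to0$,*

*for which the closed loop has a solution starting from rest at the origin with $\limsup_{t\to\infty}q_i(t)=\infty$ for all $i$.*

*Proof:* Assume $d_0\le1$. Take the constants $\Gamma_m,P_m\ge1$, $m=1,2,\dots$, common to the three agents and nondecreasing in $m$. The function $r(t)=R(\mu(t))$ is nondecreasing. The limit of $r\dot\mu/\mu$ must be zero. Otherwise $\mu/r=O(|\dot\mu|)$ for large $t$, and $J$ would be finite. Hence, for every fixed $N$,

$$\ln\frac{\mu(t)}{\mu(t+Nr(t))}\le N\sup_{t'\ge t}\frac{r(t')|\dot\mu(t')|}{\mu(t')}\to0.\tag{6}$$

*Step 1: the schedule.* Let $\theta_m=d_0/(64B^2m\Gamma_m)$. By doubling, there are nondecreasing constants $H_m\ge\max\{1,t_D\}$ with

$$H_mr(t)\ge P_mR(\theta_m\mu(t))+2\qquad\text{for all }t.\tag{7}$$

Put $N_m=4\kappa H_{m+1}$. By (5) and (6), there is $T_m>0$ such that

$$\mu(t+N_mr(t))\ge\mu(t)/2,\qquad h(t)\ge N_mr(t)\qquad\text{for }t\ge T_m.\tag{8}$$

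Starting at $t_0=T_1$, we divide time into slots $[t_k,t_{k+1})$, grouped into consecutive stages $m=1,2,\dots$. For a slot in stage $m$, set

$$t_{k+1}=t_k+H_mr(t_k),\qquad\varepsilon_k=\theta_m\mu(t_k).$$

Stage $m$ continues until it contains at least three slots, its $\varepsilon_k$ sum to at least one, and time $T_{m+1}$ has been reached. Each stage ends, because

$$\varepsilon_k\ge\frac{\theta_m}{H_m}\int_{t_k}^{t_{k+1}}\frac\mu r\,dt$$

and $J=\infty$. The sequence $\varepsilon_k$ is nonincreasing.

Let slot $k$ belong to stage $m$. The next two slots belong to stage $m$ or $m+1$. By (8) and doubling, $r\le\kappa r(t_k)$ up to time $t_k+N_mr(t_k)$. It follows successively that slots $k,k+1,k+2$ each have length at most $\kappa H_{m+1}r(t_k)$. Thus $t_{k+3}+1\le t_k+N_mr(t_k)$, and (8) gives

$$\mu(t)\ge\mu(t_k)/2,\qquad t-h(t)\le t_k\qquad\text{for }t\in[t_k,t_{k+3}+1].\tag{9}$$

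*Step 2: the graph and the common path.* Choose $\Delta_k\in[0,\varepsilon_k]$ with sum one in each stage, and define

$$c(t)=\sum_k\Delta_k\chi(t-t_k),\qquad c_k=\sum_{j\le k}\Delta_j.$$

Then $c=c_k$ on $[t_k+1,t_{k+1}]$, and $c_k\to\infty$. Up to the end of stage $m$, we have $|c|\le m$ and $|\dot c|\le1$.

Label the agents modulo three. In slot $k$, agent $k$ senses agent $k+1$, while agents $k+1$ and $k+2$ sense each other. Before $t_0$, use the graph of slot $0$. This switching graph has the required properties.

In the motion constructed below, every agent follows $c(t)$, except that agent $k$ may leave it during $(t_k+1,t_{k+1})$. Nobody senses that agent during this interval. Each agent therefore always has exactly one neighbor, located at $c(t)$, and we can construct the three runs separately.

*Step 3: release and recapture.* Let slot $k$ belong to stage $m$, and let $i\equiv k\pmod 3$. Suppose that the run of agent $i$ has been constructed on $[0,t_k+1]$, satisfies $|d_i|\le d_0$, and ends at rest at $c_k$. It is an $m$-run.

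Let $\bar q$, with torque $\bar\tau=\ddot{\bar q}$, be the undisturbed extension given by Definition 2.3 for the actual weights, but with the neighbors frozen at $c_k$. This comparison run is also an $m$-run. By (7),

$$|\bar q-c_k|,\ |\dot{\bar q}|,\ |\ddot{\bar q}|\le\varepsilon_k\qquad\text{for }t\ge t_{k+1}-1.\tag{10}$$

On $[t_k+1,t_{k+3}+1]$, prescribe

$$q_i(t)=\bar q(t)+\chi(t-t_{k+1}+1)\big(c(t)-\bar q(t)\big).$$

Let $\tau_i$ be the controller's response to the resulting record, whose neighbor follows $c(t)$, and set $d_i=\tau_i-\ddot q_i$. Then (1) holds. Also $q_i=c$ from $t_{k+1}$ on, so the extended run ends at rest at $c_{k+3}$.

The actual and comparison records coincide up to $t_{k+1}-1$. Hence $d_i=0$ on $(t_k+1,t_{k+1}-1)$. On the remaining interval, $|c-c_k|\le3\varepsilon_k$ and $|\dot c|,|\ddot c|\le B\varepsilon_k$. By (10), $c-\bar q$ and its first two derivatives are bounded there by $4B\varepsilon_k$. Thus $q_i-\bar q$ and its first two derivatives are bounded by $\eta=16B^2\varepsilon_k\le1$. The two records differ by at most $\eta$, so Definition 2.2 and (9) yield

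$$|d_i|\le|\tau_i-\bar\tau|+|\ddot{\bar q}-\ddot q_i|\le\frac{2\Gamma_m\eta}{\mu(t)}\le64B^2\Gamma_m\theta_m=\frac{d_0}m.\tag{11}$$

To start the induction, let agent $k\in\{0,1,2\}$ follow $c$ on $[0,t_k+1]$. Its controller is quiet, so the zero record is a $1$-run. The actual record coincides with the zero record on $[0,t_0]$, and $c,\dot c,\ddot c$ are bounded by $3B\varepsilon_0$ on $[0,t_2+1]$. Using (9) for slot $0$, the estimate (11) again gives $|d_i|\le d_0$.

The motion is now defined for all time. By (11), $d_i\to0$. At time $t_{k+1}$ all three agents are at $c_k$, which tends to infinity. $\blacksquare$

**Remark 3.3.** Theorem 3.2 allows exact models, absolute positions and neighbors' velocities. Theorem 3.1 needs a separate proof because the adaptive estimates in (4) need not stay bounded when $\mu$ is not integrable.

## IV. Consensus Algorithm Design

We now construct algorithms for fixed and switching graphs. Both generate a reference $z_i$ with $z_i(0)=q_i(0)$ and apply

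$$v_i=z_i-q_i,\qquad s_i=\dot q_i-v_i,\qquad\omega_i=1+\|v_i\|^2+\|\dot q_i\|^2+\|\dot z_i\|,\qquad\tau_i=-\frac{\omega_is_i}{\mu_i(t)},\tag{12}$$

where each agent chooses its own width $\mu_i$. This law combines a sliding variable [17] with nonlinear damping [18]. Exact tracking through an unbounded gain is also familiar from funnel control [19]. Note that

$$\dot q_i=z_i-q_i+s_i.\tag{13}$$

We omit the agent index in the next two lemmas.

**Lemma 4.1.** *Under (12), with any locally Lipschitz reference, $\|s(t)\|\le D\mu(t)$ as long as the solution exists. The constant $D$ depends only on the model, on $\mu$, and on bounds for $s(0)$ and $d$.*

*Proof:* We have $M\dot s+Cs=-\omega s/\mu-f$, where $f=M\dot v+Cv+g+d$. By (A1),

$$\|f\|\le k_{\overline m}(\|\dot z\|+\|\dot q\|)+k_C\|\dot q\|\|v\|+\|g+d\|\le L_0\omega\tag{14}$$

for a constant $L_0$. Put $E=(s^TMs)^{1/2}$, $\rho=E/\mu$, $\nu_0=1/k_{\overline m}$ and $\nu_1=k_{\underline m}^{-1/2}$. By (A2),

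$$\dot E\le-\nu_0\omega\rho+\nu_1\|f\|.$$

Since $\mu\le1$, this gives $E\le\max\{E(0),\nu_1L_0/\nu_0\}$. Since $\dot\mu\to0$, there is a time $T_*$ after which $|\dot\mu|\le\nu_0/2$. The bound on $E$ bounds $\rho$ on $[0,T_*]$. For $t\ge T_*$,

$$\mu\dot\rho\le-\tfrac12\nu_0\omega\rho+\nu_1\|f\|.\tag{15}$$

Together with (14), this gives $\rho\le\max\{\rho(T_*),2\nu_1L_0/\nu_0\}$. Finally, $\|s\|\le\nu_1\mu\rho$. $\blacksquare$

**Lemma 4.2.** *Under (12), suppose that $g=d=0$ on $[t_1,\infty)$. Let $X\ge0$ be locally Lipschitz, and let $L,\lambda>0$ and $\eta\ge0$ be constants. Suppose that on $[t_1,\infty)$ the quantities $X$, $\|v\|$ and $\|s\|/\mu$ are at most $L$, and*

$$\dot X\le-\lambda X+L(\|s\|+\eta),\qquad\|v\|+\|\dot z\|\le L(X+\eta).$$

*Then $X+\|s\|/\mu\le L'(e^{-(t-t_1)/L'}+\eta)$, where $L'$ depends only on $L$, $\lambda$, $\mu$ and the model.*

*Proof:* By (14) and $\dot q=v+s$, we have $\nu_1\|f\|\le L_1(X+\eta+\mu\rho)$ for a constant $L_1$. Put $\theta=\nu_0/(16L_1)$. Choose $T'\ge T_*$, independent of $t_1$ and $\eta$, after which $L_1\mu\le\nu_0/4$ and $L\nu_1\mu/\theta\le\lambda/4$. For $t\ge\max\{t_1,T'\}$, (15) gives

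$$\mu\dot\rho\le-\tfrac14\nu_0\rho+L_1(X+\eta).$$

Let $U=\max\{X,\theta\rho\}$, and suppose that $U\ge\max\{1,4L/\lambda\}\eta$. If $U=\theta\rho$, then $\dot\rho\le-\nu_0\rho/8$. If $U=X$, then $\dot X\le-\lambda X/2$. Thus $U$ decreases exponentially whenever it is above this level. The initial interval up to $\max\{t_1,T'\}$ has length at most $T'$ and is absorbed in $L'$. $\blacksquare$

Below we use the normalized weights $b_{ij}=a_{ij}/\sum_la_{il}$, with $b_{ij}=0$ when agent $i$ has no neighbor.

### A. Fixed Directed Graph

We first show that switching is essential in Theorem 3.2. Following the integral terms of [5] and [1], take

$$\dot z_i=\tfrac14\sum_jb_{ij}(q_j-q_i).\tag{16}$$

**Theorem 4.3.** *Let the $\mu_i$ be arbitrary widths. Use (16), and use (12) with $\sqrt{\mu_i}$ in place of $\mu_i$.*

*(i) Each controller is quiet, has settling time $O(R_{\exp})$, and has gain $O(1/\mu_i)$ over the horizon $h=\mu_i^{-1/6}$.*

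*(ii) Suppose that the graph is fixed and contains a directed spanning tree. For all initial conditions and bounded disturbances, the torques are bounded, $\dot q_i\to0$, and*

$$q_i(t)\to\frac{\sum_j(\xi_j/\alpha_j)q_j(0)}{\sum_j\xi_j/\alpha_j}.$$

*Here $\alpha_j=1/(4\sum_la_{jl})$, or $\alpha_j=1$ if agent $j$ has no neighbor.*

*Proof:* The function $\sqrt{\mu_i}$ is a width. Define $e_i$ by $\dot e_i=-e_i+s_i$ and $e_i(0)=0$. By Lemma 4.1, $|e_i|\le D$. Put $x_i=q_i-e_i$ and $\zeta_i=2z_i-x_i$, a change of variables of the type used in [8]. Then

$$\dot x_i=\tfrac12(\zeta_i-x_i),\qquad
\dot\zeta_i=\begin{cases}\frac12\sum_jb_{ij}(q_j-e_i-\zeta_i),&\text{if $i$ has a neighbor},\\[2pt]\frac12(x_i-\zeta_i),&\text{otherwise}.\end{cases}\tag{17}$$

These equations exclude finite escape, and then $e_i\to0$.

(i) Quietness is immediate. On an $A$-run, (17) gives $|x_i|,|\zeta_i|\le A+D$. Thus $v_i,\dot q_i,\dot z_i$ are bounded uniformly over $A$-runs. For two records as in Definition 2.2, these quantities differ by at most $(1+h)\eta$. As a function of them, $\omega_is_i$ has Lipschitz constant $O((1+h)^2)$ on a ball of radius $O(1+h)$. The torques therefore differ by

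$$O\big((1+h)^3\eta/\sqrt{\mu_i}\big)=O(\eta/\mu_i).$$

When the neighbors rest at $c$, each coordinate of $(q_i-c,z_i-c)$ obeys a linear system with characteristic polynomial $(\lambda+\frac12)^2$ and input $s_i$. Apply Lemma 4.2 with $\eta=0$ and with $X$ the square root of a quadratic Lyapunov function for this system. It follows that $q_i-c$, $\dot q_i$ and $\tau_i$ decay exponentially, uniformly over $A$-runs and starting times.

(ii) Substitute $q_j=x_j+e_j$ in (17). The result is a Laplacian system on $2n$ nodes with a vanishing input. Its graph contains the edges $\zeta_i\to x_i$, and the edges $x_j\to\zeta_i$ whenever $a_{ij}>0$. It therefore contains a directed spanning tree. By Lemma 2.1, all differences among the $q_i$ and $z_j$ tend to zero. Since $\dot z_i=-\alpha_i\sum_ja_{ij}(q_i-q_j)$, the sum $\sum_i\xi_iz_i/\alpha_i$ is constant. This proves convergence to the stated limit. The remaining claims follow from (13) and $\|\tau_i\|\le D\omega_i$. $\blacksquare$

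Thus the weighted average of [1], with these gains $\alpha_i$, is reached with arbitrary widths. The horizon in part (i) satisfies (5) for $R_{\exp}$. If $(\mu,R_{\exp})$ is regular and $J(\mu,R_{\exp})=\infty$, the same controllers with common width $\mu$ can therefore be driven arbitrarily far by switching.

### B. Switching Directed Graphs

To match Theorem 3.2, we let an agent approach an observed position to within $\varepsilon$ only after the observation has persisted for a time $R_i(\varepsilon)$. Each agent chooses its own settling function $R_i$ and computes

$$\dot y_i=\sum_jb_{ij}(q_j-y_i),\qquad y_i(t)=q_i(0)\ \text{ for }t\le0,\tag{18a}$$

$$\ell_i(t)=\sup_{\varepsilon>0}\Big\{\min_{[t-R_i(\varepsilon),\,t]}y_i-\varepsilon\Big\},\qquad
u_i(t)=\inf_{\varepsilon>0}\Big\{\max_{[t-R_i(\varepsilon),\,t]}y_i+\varepsilon\Big\},\tag{18b}$$

$$\dot z_i=(\ell_i-z_i)^+-(z_i-u_i)^+.\tag{18c}$$

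Besides the agent's own state, this uses only $\sum_ja_{ij}(q_i-q_j)$ and $\sum_ja_{ij}$, as (3) does. It also requires storing the past of $y_i$.

Since $\ell_i\le y_i\le u_i$, each coordinate of $z_i$ moves only toward that of $y_i$, at a speed no greater than their distance. The functions $\ell_i,u_i$ are continuous in time and are $1$-Lipschitz in the history of $y_i$, in the supremum norm. The closed loop thus has a unique solution, which continues as long as it stays bounded.

**Theorem 4.4.** *Use (12) and (18) for (1), with widths $\mu_i$ and settling functions $R_i$.*

*(i) Each controller is quiet and has gain $O(1/\mu_i)$ over the infinite horizon. If $R_i$ is doubling and at least logarithmic, it has settling time $O(R_i)$.*

*(ii) Suppose that the graph is uniformly jointly connected and that*

$$\int_0^\infty\frac{\mu_i(t)}{R_i(D\mu_i(t))}\,dt<\infty\qquad\text{for every $i$ and every }D>0.\tag{19}$$

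*Then, for all initial conditions and bounded disturbances, the positions converge to a common constant, the velocities tend to zero, and the torques are continuous and bounded.*

For doubling $R_i$, condition (19) is equivalent to $J(\mu_i,R_i)<\infty$.

*Proof:* (i) Quietness is immediate. On an $A$-run, $|y_i|,|z_i|\le A$. By (13) and Lemma 4.1, $|q_i|\le A+D$. Thus runs extend for all time, and $v_i,\dot q_i,\dot z_i$ are bounded uniformly over $A$-runs.

If two records differ by at most $\eta$, then so do $y_i$, $\ell_i$ and $u_i$. The right side of (18c) is nondecreasing in $\ell_i,u_i$ and is unchanged by a common translation of $\ell_i,u_i,z_i$. By scalar comparison, the two references also differ by at most $\eta$, and their derivatives by at most $4\eta$. The gain bound follows because $\omega_is_i$ is locally Lipschitz in $(v_i,\dot q_i,\dot z_i)$.

Now let the neighbors rest at $c$ from $t_0$ on, and fix $\varepsilon\in(0,1]$. After a time $\ln(2A/\varepsilon)$, we have $|y_i-c|\le\varepsilon$. After a further time $R_i(\varepsilon)$, both $\ell_i$ and $u_i$ are within $2\varepsilon$ of $c$. After another $\ln(2A/\varepsilon)$, we have $|z_i-c|\le3\varepsilon$ and hence $|\dot z_i|\le4\varepsilon$.

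Since $\dot v_i=-v_i-s_i+\dot z_i$, Lemma 4.2 now applies with $X=\|v_i\|$ and $\eta=\varepsilon$. Consequently, $q_i-c$, $\dot q_i$ and $\tau_i$ are $O(\varepsilon)$ after a total time $O(R_i(\varepsilon)+R_{\exp}(\varepsilon))$, uniformly over $A$-runs and $t_0$. Rescaling $\varepsilon$ and using the assumptions on $R_i$ proves the claim.

(ii) Choose $D>0$ such that $|s_i|\le D\mu_i$ for all $i$. Fix one coordinate, and let $\overline X(t)$ and $\underline X(t)$ be the largest and smallest of the $3n$ variables $q_i,y_i,z_i$. By (13) and (18), each variable $x$ satisfies

$$\underline X-x-D\max_i\mu_i\le\dot x\le\overline X-x+D\max_i\mu_i.\tag{20}$$

In particular, there is no finite escape.

*Step 1: the extremes converge.* Put $\varepsilon_i=2D\mu_i$ and $\varphi_i=\varepsilon_i/R_i(\varepsilon_i)$. Each $\varphi_i$ is nonincreasing, and is integrable by (19). For any $t_0\ge0$, define the nondecreasing barrier

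$$W(t)=\overline X(t_0)+\sum_i\varepsilon_i(t_0)+\sum_i\int_{t_0}^t\varphi_i.$$

Suppose that some position reaches $W$. Let $t_1>t_0$ be the first such time, with $q_i(t_1)=W(t_1)$, and put $\eta=\varepsilon_i(t_1)$. By (18a), $y_i\le W$ on $[t_0,t_1]$. We claim that

$$\ell_i(t)\le W(t_1)-\eta\qquad\text{for }t\in[t_0,t_1].\tag{21}$$

In the supremum defining $\ell_i(t)$, a term with $\varepsilon\ge\eta$ is at most $y_i(t)-\eta$, which suffices. If $\varepsilon<\eta$, its window contains $t'=\max\{t_0,t-R_i(\eta)\}$. If $t'=t_0$, then $y_i(t')\le\overline X(t_0)\le W(t_1)-\eta$. Otherwise $t_0<t'\le t_1-R_i(\eta)$, and

$$y_i(t')\le W(t')\le W(t_1)-R_i(\eta)\varphi_i(t_1)=W(t_1)-\eta.$$

This proves (21).

We have $z_i(t_0)\le W(t_1)-\eta$, and $z_i$ increases only while it is below $\ell_i$. Hence $z_i(t_1)\le W(t_1)-\eta$, and (13) gives $\dot q_i(t_1)\le-\eta/2$. This contradicts $q_i(t)<q_i(t_1)$ on $[t_0,t_1)$.

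All positions therefore stay below $W$, and so do the $y_i$ and $z_i$. Thus

$$\sup_{t\ge t_0}\overline X(t)\le\overline X(t_0)+\sum_i\varepsilon_i(t_0)+\sum_i\int_{t_0}^\infty\varphi_i.$$

The symmetric bound holds for $\underline X$, so all variables are bounded. The last two sums vanish as $t_0\to\infty$, so $\limsup\overline X\le\liminf\overline X$. Hence $\overline X\to X_+$ and, likewise, $\underline X\to X_-$, for constants $X_+\ge X_-$.

*Step 2: the limits coincide.* Suppose that $X_+>X_-$. Let

$$\beta(t)=\sup_{t'\ge t}\Big(|\overline X(t')-X_+|+D\max_i\mu_i(t')\Big),$$

which tends to zero. By (20) and Gronwall's inequality, every variable satisfies

$$X_+-x(t)\le e^H\big(X_++\beta(t)-x(t')\big)\qquad\text{for }t\le t'\le t+H.\tag{22}$$

Consequently, if $t_k\to\infty$ and $x(t_k)\to X_+$, then $x\to X_+$ uniformly on $[t_k-H_k,t_k]$, provided that $H_k\to\infty$ slowly enough. The same holds for $X_-$.

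Consider sequences of compact intervals $I_k$ whose left endpoints and lengths tend to infinity. For such a sequence, let $S_\pm$ be the sets of variables that tend to $X_\pm$ uniformly on $I_k$. Choose a sequence for which the total number of variables in $S_+$ and $S_-$ is largest, and let $I_k'$ be the right half of $I_k$.

If $x\notin S_+$, then $\limsup_k\max_{I_k'}x<X_+$. Otherwise (22) would give long subintervals of a subsequence of the $I_k$ on which $x\to X_+$. This would add $x$ to $S_+$ and remove nothing from either set, contradicting maximality. Hence, for some $\gamma>0$ and all large $k$,

$$x\le X_+-2\gamma\quad\text{on }I_k'\qquad\text{for every }x\notin S_+.\tag{23}$$

Since $\overline X\to X_+$, the set $S_+$ is nonempty. We draw three consequences of (23).

- If $q_i\in S_+$, then $z_i\in S_+$. Otherwise (13) gives $\dot q_i\le-\gamma$ throughout $I_k'$ for large $k$, contradicting boundedness.
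- If $z_i\in S_+$, then $y_i\in S_+$. Otherwise $u_i\le X_+-\gamma$ on $I_k'$, except on an initial part of length $R_i(\gamma)$. On the rest, $\dot z_i\le-\gamma/2$ for large $k$, which is again impossible.
- Let $y_i\in S_+$ and $q_j\notin S_+$. Then $\dot y_i\le o(1)-\gamma b_{ij}$ on $I_k'$. Let $I_k''$ be the final part of $I_k'$ of length $T+2t_D$. Integration gives $\int_{I_k''}b_{ij}\to0$. An edge persists for at least $t_D$, with $b_{ij}\ge\underline a/(n\bar a)$. So for large $k$, the edge $(j,i)$ is absent from the middle part of $I_k''$ of length $T$.

Let $\mathcal V_+=\{i:y_i\in S_+\}$. The first two facts show that $\mathcal V_+$ is nonempty and that $q_j\notin S_+$ whenever $j\notin\mathcal V_+$. By the third, no edge enters $\mathcal V_+$ from outside during the middle part of $I_k''$, for large $k$. By symmetry, the same holds on the same intervals for the nonempty set $\mathcal V_-=\{i:y_i\in S_-\}$. These two sets are disjoint, so the union graph on such an interval has no directed spanning tree. This contradicts uniform joint connectivity.

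Thus $X_+=X_-$ in every coordinate. Equation (13) gives $\dot q_i\to0$. The torques are continuous by (12) and (18c), and are bounded because $\|\tau_i\|\le D\omega_i$. $\blacksquare$

Combining the two bounds gives the threshold.

**Corollary 4.5.** *Let $(\mu,R)$ be regular, with $R$ at least logarithmic. Call a controller admissible if it is quiet, has settling time $O(R)$, and has gain $O(1/\mu)$ over a horizon satisfying (5). The following are equivalent.*

*(a) $J(\mu,R)<\infty$.*

*(b) There is an admissible controller under which every network satisfying (A1)–(A2) converges to rest at a common point, for all initial conditions, bounded disturbances and uniformly jointly connected graphs.*

*(c) There are admissible controllers under which all motions of three unit masses have bounded positions, for all bounded disturbances and uniformly jointly connected graphs.*

*Proof:* Theorem 4.4 gives (a)⇒(b), and (b)⇒(c) is immediate. Theorem 3.2, applied with the minimum of the three horizons, gives (c)⇒(a). $\blacksquare$

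**Corollary 4.6.** *For arbitrary widths $\mu_i$, each agent can choose $R_i$, from its own width alone, so that the conclusion of Theorem 4.4(ii) holds on every uniformly jointly connected graph.*

*Proof:* Take $R_i(\varepsilon)=1+\sup\{t^2:\mu_i(t)\ge\varepsilon^2\}$, with $\sup\emptyset=0$. For each $D$, eventually $D\mu_i(t)\le\sqrt{\mu_i(t)}$. Then $R_i(D\mu_i(t))\ge1+t^2$, which gives (19). $\blacksquare$

**Remark 4.7.** Some growth of the gain is needed even when no settling time is prescribed. Suppose that two unit masses have quiet controllers satisfying Definition 2.2 with $\mu\equiv1$ and $h\equiv\infty$. Comparison with the zero record shows that disturbances of size $O(\varepsilon)$ sustain the motion $q_1=\varepsilon\chi$, $q_2=0$, which never reaches consensus.

**Remark 4.8.** Moving only when the state leaves an interval of plausible values is the idea of the lazy rule [12] and of the play operator [20]. The new feature of (18b) is that the tolerance depends on how long an observation has persisted. An error of size $\varepsilon$ can then push the extremes outward only once per time $R_i(\varepsilon)$, which matches the rate in Theorem 3.2. In (21), each agent's delay compensates for its own tracking error. For this reason the agents need no common width, settling function or disturbance bound.

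## V. Examples

For exponential settling, the criterion of Corollary 4.5 is

$$\int^\infty\frac{\mu(t)}{\ln(1/\mu(t))}\,dt<\infty.$$

For $R(\varepsilon)=1+\varepsilon^{-\beta}$ with $\beta>0$, it is $\int^\infty\mu^{1+\beta}dt<\infty$. The table shows whether bounded positions can be guaranteed under all uniformly jointly connected graphs. Its last two columns refer to admissible controllers, and all the pairs $(\mu,R)$ involved are regular.

| $1/\mu(t)$ for large $t$ | Algorithm (3)–(4) | Exponential settling | Settling time $O(\varepsilon^{-\beta})$ |
|---|---|---|---|
| $t(\ln t)^2$ | yes | yes | yes |
| $t(\ln\ln t)^2$ | no | yes | yes |
| $t\ln\ln t$ | no | no | yes |
| $t^a$, $0<a<1$ | no | no | iff $a(1+\beta)>1$ |
| $\ln t$ | no | no | no |

For instance, with $1/\mu=t^a$ and $0<a<1$, the worst-case drift of (3)–(4) has order $t^{2(1-a)/3}$. Every row admits convergence with exponential settling on a fixed graph with a spanning tree. Every row also admits convergence on uniformly jointly connected graphs if no settling time is prescribed.

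## VI. Conclusions

We have examined the integrable boundary layer used in [1] to reject disturbances in Lagrangian networks. With a common width, integrability is necessary for the algorithm (3)–(4). Other algorithms can dispense with it. For quiet, message-free controllers with regular gain and settling specifications, and settling no faster than exponential, the exact requirement under switching directed graphs is $\int\mu/R(\mu)<\infty$. No such requirement arises on a fixed graph with a spanning tree. The matching algorithm stores the history of one signal per agent. We have not determined whether a finite-dimensional controller attains the threshold for exponential settling.
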